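\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{cite}
\usepackage{tabularx}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eff}{p-CAST$_{\text{eff}}$}
\allowdisplaybreaks

\begin{document}
\title{On Collusion in Differentially Private Online Collaborative Recommendation Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A collaborative recommendation system uses the same votes to serve many clients, and these clients may pool what they are told. Gilbert, Liu and Yu analyzed the privacy of an online recommendation system against a single client. Under composition, their guarantee degrades polynomially with the number of colluding clients. We show that the number of clients need not matter at all. Our server publishes one differentially private stream of messages, from which every client with enough like-minded voters can compute recommendations whose loss is within a constant factor of the non-private optimum. Privacy holds against any number of dishonest, colluding clients, and the privacy parameter is within a polylogarithmic factor of the best that is achievable against one client.
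\end{abstract}

\section{Introduction}
This paper studies an \emph{online collaborative recommendation system} that serves many clients at once. Think of a music service that releases a few songs each day. Some listeners vote for their favorite, and the service uses these votes to pick a song for each of its clients. Each client then finds out whether the song suits them, and over time the service learns whose votes are relevant to whom.

Every recommendation reveals something about the votes. One client may learn very little, but an attacker need not be one client. The attacker can open many accounts, give each an invented taste, and compare the results. Attacks with fake accounts are a known threat to collaborative filtering~\cite{calandrino}. A voter therefore needs a guarantee that covers everything the system tells everybody.

Gilbert, Liu and Yu~\cite{gly} introduced an adversarial model of online recommendation in which differential privacy~\cite{dmns} protects a voter's entire history. They proved nearly matching bounds on the privacy parameter $\epsilon$ against one client who has sufficiently many like-minded voters. If $k$ such clients are served separately, composition multiplies $\epsilon$ by $k$, or by about $\sqrt{k}$ under approximate privacy~\cite{drv}. For independent copies of their algorithm the degradation is real: many accounts can estimate the first round's recommendation probabilities to any precision, and these depend on the exact vote counts.

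One might thus expect a trade-off between privacy and the number of clients, since each new taste asks a new question about the same voters. We show that there is essentially none. Our server never hears from the clients. It publishes one message per round, and every possible client can compute its own recommendations from these messages. The whole stream is private, and the loss matches the non-private optimum up to a constant factor.

We also prove that, up to a polylogarithmic factor, no algorithm with non-trivial loss has better privacy even against a single client. Section~\ref{sec:results} states the results precisely.

\section{Model and Problem Statement}
\subsection{Recommendation System Model}
We use the model of~\cite{gly}. There are $T\ge2$ \emph{rounds} and a set $\mathcal U$ of \emph{voters}. Each round has $m\ge 2$ new \emph{objects}, which we identify with $[m]=\{1,\dots,m\}$. In round $t$, voter $i$ votes for one object $v_{i,t}$, so that its history is a string $v_i\in[m]^T$. The collection of these strings is the \emph{voting pattern}.

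A \emph{client} likes a non-empty set of objects in each round. After the round's votes are cast, one object is recommended to the client. The only \emph{feedback} is whether the client likes that object. The client's \emph{loss} is the number of rounds in which it does not.

A \emph{single-client algorithm}, as in~\cite{gly}, sees the votes and the feedback of one client, and makes that client's recommendations. A \emph{broadcast algorithm} has two parts. The \emph{server} sees only the votes, and publishes a message after the votes of each round. The \emph{client procedure} computes a recommendation from the messages so far, the client's own past feedback, and its own coins.

\subsection{Differential Privacy under Collusion}
Two random variables $X,X'$ are \emph{$(\epsilon,\delta)$-close} if $\Pr[X\in S]\le e^\epsilon\Pr[X'\in S]+\delta$ for all $S$, and likewise with $X$ and $X'$ exchanged. Two voting patterns are \emph{adjacent} if one is obtained from the other by adding a voter.

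\begin{definition}[Privacy against One Client]\label{def:one}
A single-client algorithm is $(\epsilon,\delta)$-private if, for every client and every two adjacent voting patterns, the two sequences of recommendations are $(\epsilon,\delta)$-close.
\end{definition}

\begin{definition}[Privacy against All Clients]\label{def:all}
Let an adversary choose $\mathcal U$ and a voter $i\notin\mathcal U$, and then choose each round's votes for $\mathcal U\cup\{i\}$ after seeing the earlier messages. A broadcast algorithm is $(\epsilon,\delta)$-private if, for every adversary, its views when the server runs on $\mathcal U\cup\{i\}$ and on $\mathcal U$ are $(\epsilon,\delta)$-close.
\end{definition}

\subsection{Attack Model, Power of the Adversary}
Whatever a coalition of clients sees can be computed from the messages and the coalition's own preferences and coins. Definition~\ref{def:all} therefore covers coalitions of any size and with any behavior, and it implies Definition~\ref{def:one}. It places no condition on the votes. The clients' feedback needs no protection, since it is never sent anywhere.

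Our loss guarantees hold for an \emph{adaptive adversary}, which chooses the votes and preferences of round $t$ knowing everything that happened before round $t$. Our lower bounds use an \emph{oblivious adversary}, which fixes them in advance.

\subsection{Notations}
\paragraph{Regular clients.} The \emph{distance} from a client to a voter is the number of rounds in which the client dislikes the voter's vote. A voter at distance at most $R$ is a \emph{peer} of the client. We call a client \emph{regular} if it has at least $P$ peers and likes more than one object in at most $D$ rounds. Here $D,R\in\{0,\dots,T\}$ and $P\ge1$ are the parameters of~\cite{gly}.

Two peers can disagree only when the client likes several objects or dislikes one of their two votes. Hence
\begin{equation}\label{eq:diameter}
\text{two peers of a regular client disagree in fewer than $K:=D+2R+1$ rounds.}
\end{equation}

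\paragraph{Other notations.} Table~\ref{tab:notations} lists the main parameters. Our algorithms take $\epsilon\in(0,1]$, $\delta\in(0,\frac12]$ and $\alpha\in(0,1]$. All constants hidden in our asymptotic bounds are absolute.

\begin{table}[t]
\centering
\caption{Main parameters.}\label{tab:notations}
\begin{tabularx}{\textwidth}{cX}
\hline
$T$, $m$ & number of rounds, and of objects per round\\
$n$ & public upper bound on the number of voters, $n\ge\max\{P,2\}$\\
$P$, $R$ & a regular client has at least $P$ voters within distance $R$\\
$D$ & a regular client likes several objects in at most $D$ rounds\\
$K$ & $D+2R+1$\\
$\alpha$ & slack in the loss guarantee\\
$\beta$, $\Lambda$ & $\beta=\frac1{3T}$ and $\Lambda=\ln\frac{nmT}{\alpha\delta}$\\
\hline
\end{tabularx}
\end{table}

\subsection{Loss/Privacy Goal}
The \emph{worst-case expected loss} is the largest expected loss of a client over all adversaries that use at most $n$ voters and always make that client regular. We want a broadcast algorithm that has small worst-case expected loss and satisfies Definition~\ref{def:all}. Regularity is assumed only for the loss, and only of the client whose loss is measured.

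\section{Related Work}
\paragraph{Protecting Privacy in Recommendation Systems.} The closest work is~\cite{gly}, where $m$ is a constant. Its p-REC algorithm has loss $O((R+1)\log\frac nP)$, with $\delta=0$ and $\epsilon=O(\frac1P(D+R+1)\log\frac T{R+1})$ against one regular client. That paper also proves that loss $\Omega(R+\log\frac nP)$ is unavoidable without any privacy.

Publishing private statistics that users personalize on their own is known as the billboard model~\cite{hhrrw}. It has been used for offline recommendation from a rating matrix~\cite{mm,jtt,chien}, where the provable accuracy guarantees rest on low-rank structure. Our votes are adversarial and arrive online.

\paragraph{Differentially Private Online Learning.} Voters play the role of experts in prediction with expert advice. Private algorithms for that problem protect one round of losses~\cite{dnpr,afkt,liye}, whereas we protect all the advice of one expert. Capped multiplicative weights~\cite{hw} were used in~\cite{hru} to limit the influence of any one action. Our client procedure combines such caps with subsampled updates~\cite{cls} and the removal of unlikely actions~\cite{aago}. Describing a learner by a short list of update rounds is an idea from~\cite{bps}.

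\paragraph{Private Query Release and Clustering.} Our server builds on private multiplicative weights~\cite{hr}. Ghazi et al.~\cite{prem} obtained relative error for a fixed dataset and a fixed query family, by repeatedly settling a constant fraction of the records. The levels in Section~\ref{sec:pcast} adapt this idea to records that are revealed one letter at a time. Their additive error grows with the square root of the logarithm of the universe size, which here would be at least $\sqrt T$. Records that grow over time are studied in~\cite{bgnz}, for statistics such as the frequencies of patterns in a short window. Our grouping of voters is an online form of coordinate-sampling hashing~\cite{im}. Such locality-sensitive hashing was applied to offline private clustering in~\cite{ns}. In online private clustering~\cite{cohen26}, whole points arrive over time, rather than coordinates.

\paragraph{Privacy Accounting and Lower Bounds.} Paying only when an ensemble disagrees appears in~\cite{btt}. Charging only the individuals involved in a positive test is due to Kaplan, Mansour and Stemmer~\cite{kms}, and Cohen and Lyu~\cite{cl} developed a general method for charging designated outcomes. Lemma~\ref{lem:privacy} is an instance of these ideas, and we include a direct proof. Our lower bounds adapt packing~\cite{ht} and fingerprinting~\cite{tardos,buv,su}, with random padding as in~\cite{ptu}.

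\section{Our Results and Contributions}\label{sec:results}
\paragraph{Main results.} We first establish the benchmark, which is the price of serving one client.

\begin{theorem}\label{thm:lower}
Let $T\ge8$ and $n\ge P+1$. Suppose that a single-client algorithm is $(\epsilon,\delta)$-private and has worst-case expected loss at most $T/16$ against oblivious adversaries.
\begin{enumerate}
\item If $\delta=0$, then $\epsilon=\Omega(T/P)$.
\item If $\epsilon\le1$ and $\delta\le\frac1{51(P+1)}$, then $\epsilon=\Omega(\frac1P\sqrt{D+R+1})$.
\end{enumerate}
\end{theorem}

Our main theorem says that nearly the same price pays for all clients.

\begin{theorem}\label{thm:main}
The broadcast algorithm p-CAST of Section~\ref{sec:pcast} is $(\epsilon,\delta)$-private against all clients. There is an absolute constant $c$ such that, if
\[
P\ \ge\ c\,\frac{m^2\Lambda^5}{\alpha^5}\cdot\frac{\sqrt{D+R+1}}{\epsilon},
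\]
then its worst-case expected loss is at most
\[
(1+\alpha)R+O\Big(\frac m{\alpha^2}\ln\frac{en}P\Big),
\]
even for an adaptive adversary.
\end{theorem}

The server of p-CAST is not computationally efficient. Its first component is, and already suffices for a weaker loss bound.

\begin{theorem}\label{thm:eff}
Take $\alpha=1$ in $\Lambda$. The broadcast algorithm \eff{} of Section~\ref{sec:special} is $(\epsilon,\delta)$-private against all clients and uses $\mathrm{poly}(n,m,T)$ arithmetic operations. There is an absolute constant $c$ such that, if $P\ge c\Lambda^{5/2}\sqrt{D+R+1}/\epsilon$, then with probability at least $1-\frac1T$ all regular clients simultaneously have loss
\[
O\big(m\,(D+R+\log(mT))\log(nT)\big),
\]
even for an adaptive adversary.
\end{theorem}

\paragraph{Discussion of our results.} Let $m$ and $\alpha$ be constants, and let $n$ and $1/\delta$ be polynomial in $T$. Theorem~\ref{thm:main} then gives loss $O(R+\log\frac{en}P)$, which matches the non-private lower bound of~\cite{gly}. Within the range of Theorem~\ref{thm:lower}, the number of peers required is $\sqrt{D+R+1}/\epsilon$, up to a factor $O(\log^5T)$. This is so for one client and for unboundedly many, and for every target loss between the optimal order and $T/16$.

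The server of p-CAST depends on $D$ and $R$ only through $K$, and it does not use $P$. Clients with different parameters can therefore share a stream. Taking $D=T$ removes the restriction on how many objects a client likes.

The first part of Theorem~\ref{thm:lower} explains why we allow $\delta>0$. It does not contradict~\cite{gly}, whose privacy analysis uses the assumption that the client has $P$ peers. An attacker's accounts need not satisfy that assumption.

Two questions remain open. We do not determine the exact polylogarithmic factor, and we do not know whether the loss of Theorem~\ref{thm:main} can be achieved in polynomial time.

\paragraph{Overview of the algorithm.} A client needs to know how the voters whom it currently trusts have voted. There are three obstacles to publishing this for every client.

First, there are exponentially many clients. We design a client procedure with near-optimal loss that remembers only polylogarithmically many of its mistakes. The questions of all clients then lie in a family of quasi-polynomial size.

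Second, a client's peers may be a tiny fraction of the voters, so the answers must have small relative error. We correct a public model of the voters whenever it is wrong, and charge a correction only to the voters whom it concerns.

Third, the number of corrections charged to a typical voter is proportional to the description length of its history, which is $T\log m$. We privately build, online, a code in which every peer of every regular client has length $O(K\Lambda^2)$. This replaces $\sqrt T$ by $\sqrt K$, up to logarithmic factors.

\section{Preliminaries}
Our servers access the votes through a single primitive, a form of the exponential mechanism~\cite{mt}. Given integers $B\ge\ln\frac1\delta$ and $N\ge1$, put
\begin{equation}\label{eq:lambda}
\lambda=\frac{\epsilon}{14\sqrt{B\ln(1/\delta)}},\qquad A=\frac1\lambda\ln\frac{mN}\beta .
\end{equation}
Note that $A\ge1$ and $A\ge\frac{\ln m}{\lambda}$. A \emph{poll} of a set $S$ of \emph{participants} assigns a score to each of its outcomes, and draws an outcome with probability proportional to $e^{\lambda\cdot\text{score}}$. The outcome $\bot$ is called an \emph{alarm}. There are three kinds of poll.
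\begin{itemize}
\item $\mathtt{Plurality}(S)$ has outcomes $[m]\cup\{\bot\}$. The score of an object is the number of participants who vote for it in the current round. The score of $\bot$ is $\frac{|S|}2+\frac{\ln m}\lambda$.
\item $\mathtt{Above}(S,z)$ has outcomes $\bot$ and ``no'', with scores $|S|-z$ and $0$.
\item $\mathtt{Below}(S,z)$ has outcomes $\bot$ and ``no'', with scores $z-|S|$ and $0$.
\end{itemize}

\begin{definition}[Polling Server]
A $(B,N)$-polling server performs a bounded sequence of polls and coin tosses, whose results form its \emph{transcript}, and satisfies the following.
\begin{enumerate}
\item The transcript so far determines the messages and the next step, including any threshold $z$. Whether a voter participates in a poll is determined by the transcript and by that voter's own votes so far.
\item For every transcript and every string of votes, a voter participates in at most $B$ polls that raise an alarm.
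\item The server stops for good rather than perform more than $N$ polls.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:privacy}
A $(B,N)$-polling server is $(\epsilon,\delta)$-private against all clients.
\end{lemma}
\begin{proof}
Fix the adversary's coins. Let $\Pr$ and $\Pr'$ refer to the two executions of Definition~\ref{def:all}, in either order. Put $a=\frac2\epsilon\ln\frac1\delta\ge1$ and $\tau=12a^2\lambda^2$. Since $B\ge\ln\frac1\delta$, we have $a\lambda\le\frac17$ and $\tau\le\frac14$. Also $\tau B\le\ln\frac1\delta$.

Fix a prefix of the transcript. It determines the votes so far, including those of the extra voter $i$. The next step has the same distribution in both executions, unless it is a poll in which $i$ would participate. Let $p$ and $p'$ be the two distributions of such a poll.

There is an outcome $y^*$ with $1-p(y^*)\le2p(\bot)$. For $\mathtt{Above}$ and $\mathtt{Below}$, take ``no''. For $\mathtt{Plurality}$, take an object with the most votes: every other object has at most $|S|/2$ votes, and hence probability at most $p(\bot)/m$.

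The contributions of $i$ to the scores lie in an interval of length one. So $p'(y)$ is proportional to $p(y)e^{-u(y)}$ for a function $u$ with $u(y^*)=0$ and $|u|\le\lambda$. In particular $\E_p[u^2]\le2\lambda^2p(\bot)$. Using $e^x\le1+x+x^2$ for $x\le1$, we obtain
\begin{align*}
\E_p\big[(p/p')^a e^{-\tau\mathbf 1_\bot}\big]
&=\E_p\big[e^{au-\tau\mathbf 1_\bot}\big]\cdot\E_p\big[e^{-u}\big]^a\\
&\le\exp\big(a\E_p[u]-\tau p(\bot)+2a^2\E_p[u^2]+2\tau^2p(\bot)\big)\\
&\qquad\cdot\exp\big(-a\E_p[u]+a\E_p[u^2]\big)\\
&\le\exp\big(p(\bot)(6a^2\lambda^2+2\tau^2-\tau)\big)\ \le\ 1 .
\end{align*}
Let $\mathcal E=\ln\frac{\Pr[\omega]}{\Pr'[\omega]}$, where $\omega$ is the full transcript of the first execution. We apply the inequality above step by step. Since $i$ participates in at most $B$ alarms, it gives $\E[e^{a\mathcal E}]\le e^{\tau B}\le1/\delta$. By Markov's inequality, $\Pr[\mathcal E>\epsilon]\le e^{-a\epsilon}/\delta=\delta$. This implies $(\epsilon,\delta)$-closeness.
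\end{proof}

A poll is \emph{accurate} if the score of its outcome is within $A$ of the largest score.

\begin{lemma}\label{lem:accuracy}
With probability at least $1-\beta$, all polls of a $(B,N)$-polling server are accurate. In an accurate poll $\mathtt{Plurality}(S)$, each object other than the outcome has at most $\frac{|S|}2+2A$ votes from $S$.
\end{lemma}
\begin{proof}
Given the past, a poll is inaccurate with probability at most $me^{-\lambda A}=\beta/N$. For the second claim, if the outcome is $\bot$, then every object has at most $\frac{|S|}2+\frac{\ln m}\lambda+A$ votes. Otherwise the outcome has at least $\frac{|S|}2-A$ votes, which leaves at most $\frac{|S|}2+A$ for the others.
\end{proof}

\section{A Lower Bound for Pure Differential Privacy}
We begin by showing what a client without peers forces on an algorithm.

\begin{lemma}\label{lem:packing}
Under the hypotheses in the first two sentences of Theorem~\ref{thm:lower},
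\[
e^{\epsilon P}\big(e^{-T/8}+P\delta\big)\ge\tfrac34 .
\]
\end{lemma}
\begin{proof}
For $s\in\{1,2\}^T$, let $C_s$ be the client that likes only object $s_t$ in round $t$. Let $E$ be the event that the loss is at most $T/4$. If there are no voters and $s$ is uniform, then each recommendation is liked with conditional probability at most $\frac12$. By Hoeffding's inequality, some $s$ has $\Pr[E]\le e^{-T/8}$ on the empty voting pattern.

Now add $P$ voters with history $s$. This makes $C_s$ regular, so $\Pr[E]\ge\frac34$ by Markov's inequality. Applying Definition~\ref{def:one} $P$ times proves the lemma.
\end{proof}

For $\delta=0$ we get $\epsilon P\ge\frac T8-\ln\frac43\ge\frac T{16}$, which is the first part of Theorem~\ref{thm:lower}. For $\delta\le\frac1{51(P+1)}$ we get $\epsilon P\ge\frac12$, which is the second part when $D+R=0$.

\section{The Special Setting where \texorpdfstring{$D=O(R)$}{D = O(R)}}\label{sec:special}
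When $D=O(R)$, a client can afford a loss in every round in which its peers disagree. It is then enough to publish an approximate copy of each large cluster of voters. This section does so and proves Theorem~\ref{thm:eff}. Its statements hold for all $D$ and $R$, and the general algorithm will reuse them.

\subsection{Algorithm}
Put
\begin{gather*}
J=\lceil\log_2(n^2/\beta)\rceil,\qquad d=\lceil4\ln(nJ/\beta)\rceil,\\
b=32Kd,\qquad N_1=(m+1)JnT^2 .
\end{gather*}
Algorithm~\ref{alg:forest} maintains $J$ trees whose nodes are \emph{groups} of voters. Each group announces a vote. In occasional random rounds, the voters who disagree with it are split off. Splits are rare enough to keep similar voters together, and frequent enough that a voter who often disagrees with its group soon moves to a smaller one.

\begin{algorithm}[ht]
\caption{The procedure \texttt{Forest}.}\label{alg:forest}
Initially each tree has one group, its root, which contains all voters. In each round, after the votes are cast, do the following in each tree.
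\begin{enumerate}
\item For each group $g$, publish $y_g\gets\mathtt{Plurality}(\text{voters in }g)$.
\item Each voter in $g$ whose vote differs from $y_g$ receives a \emph{miss} in this tree. (If $y_g=\bot$, they all do.) A voter with $2b$ misses is \emph{retired}: it leaves this tree for good.
\item Toss a fresh public coin, which makes this a \emph{split round} of the tree with probability $\frac1{16K}$.
\item In a split round, for each group $g$ polled in Step 1 and each object $j\ne y_g$, remove from $g$ the set $S$ of its voters who voted for $j$. If $\mathtt{Above}(S,2A)$ raises an alarm, make $S$ a new child group of $g$. Otherwise retire the voters in $S$.
\end{enumerate}
\end{algorithm}

The shape of the trees is public, and the membership of the groups is not. The server of \eff{} runs \texttt{Forest} with $B=4Jb+\lceil\ln\frac1\delta\rceil$ and $N=N_1$.

The client procedure is the weighted majority rule~\cite{lw} for branching experts~\cite{gofer}. Each root starts with weight $1$. In each round, group $g$ \emph{supports} $y_g$, or object $1$ if $y_g=\bot$. The client takes the object whose supporters have the largest total weight, and halves their weights if it dislikes that object. Then each group created in this round receives $\frac1{mT}$ times the weight of its parent, whose own weight is unchanged.

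\subsection{Analysis}
\begin{lemma}\label{lem:budget}
In \texttt{Forest}, each voter participates in at most $4Jb$ alarms. If there are at most $n$ voters, then as long as all polls are accurate, \texttt{Forest} requests at most $N_1$ polls.
\end{lemma}
\begin{proof}
In one tree, a voter participates in at most two polls per round, and in an alarm only in a round in which it receives a miss. It receives at most $2b$ misses.

If polls are accurate, a new group contains at least $A\ge1$ voters, so a tree gains at most $n$ groups per round. Each tree thus starts every round with at most $nT$ groups, and each group causes at most $m+1$ polls.
\end{proof}

In all loss analyses we assume at most $n$ voters. Let $\mathcal G$ be the event that the following three statements hold.
\begin{enumerate}
\item[(G1)] All polls are accurate.
\item[(G2)] For every two voters, there are at most $J/2$ trees in which one of the first $K$ rounds where they disagree is a split round.
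\item[(G3)] Whenever a voter receives at least $b$ misses in a tree, more than $d$ of the first $b$ occur in split rounds of that tree.
\end{enumerate}

\begin{lemma}\label{lem:good}
For a polling server that runs \texttt{Forest}, $\Pr[\mathcal G]\ge1-\frac1T$, even for an adaptive adversary.
\end{lemma}
\begin{proof}
Disagreements and misses are determined before the corresponding coin is tossed. So the coins that (G2) inspects for a fixed pair, or that (G3) inspects for a fixed voter and tree, are independent with success probability $\frac1{16K}$. (If the execution supplies too few, we append fresh ones.)

For a fixed pair, each tree is counted in (G2) with probability at most $\frac1{16}$. Hence (G2) fails with probability at most $n^2\cdot2^J16^{-J/2}\le\beta$. The number of split rounds in (G3) is binomial with mean $2d$. By Chernoff's bound, (G3) fails with probability at most $nJe^{-d/4}\le\beta$. Lemma~\ref{lem:accuracy} handles (G1).
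\end{proof}

Call a voter $i$ \emph{popular} if at least $24A$ voters, counting $i$, each disagree with $i$ in at most $K$ of the $T$ rounds. By~\eqref{eq:diameter}, if $P\ge24A$ then every peer of every regular client is popular.

\begin{lemma}\label{lem:forest}
Suppose that $\mathcal G$ holds and the server does not stop early. Then every popular voter has a tree in which it is never retired, receives fewer than $b$ misses, and changes group at most $d$ times.
\end{lemma}
\begin{proof}
Let $i$ be popular. By (G2) and averaging, there are a tree and a set $S^*\ni i$ of at least $12A$ voters, each of whom disagrees with $i$ in at most $K$ rounds and in no split round of that tree. We work in this tree.

Consider the rounds that $i$ starts with fewer than $b$ misses. We claim by induction that, at the end of each, all of $S^*$ lies in one group. A member of $S^*$ has at most $b+K<2b$ misses, so it is not retired in Step 2. In a split round all members vote alike. Either they all stay, or they all belong to one set $S$ in Step 4. In the latter case $|S|\ge12A>3A$, so the accurate poll raises an alarm and they move together. This proves the claim.

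In these rounds, $i$ changes group exactly when it receives a miss in a split round. If its old group had $s\ge12A$ voters in Step 1, then by Lemma~\ref{lem:accuracy} the new one has at most $\frac s2+2A\le\frac23s$. A group never gains voters after its creation. So $i$ changes group at most $\log_{3/2}n\le d$ times in these rounds. By (G3), $i$ never receives a $b$th miss, and the argument covers all rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
A voter's groups and misses are determined by its own votes and the transcript. By Lemma~\ref{lem:budget}, the server is therefore a $(B,N)$-polling server, and Lemma~\ref{lem:privacy} gives privacy. The cap $N_1$ gives the running time. Since $J,d=O(\log(nT))$, we have $B=O(K\Lambda^2)$ and $A=O(\sqrt K\Lambda^{5/2}/\epsilon)$. So $P\ge24A$ for a suitable $c$.

Suppose that $\mathcal G$ holds. By Lemma~\ref{lem:budget} the server does not stop early. Consider any regular client, and let $L$ be its loss. A loss multiplies the total weight by at most $1-\frac1{2m}$, and one round's new groups multiply it by at most $1+\frac1T$. The final total weight is thus at most $Je^{1-L/(2m)}$.

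Follow the group of one peer in the tree given by Lemma~\ref{lem:forest}. Its weight is halved only when the peer receives a miss or votes for a disliked object. So the peer's final group has weight at least $2^{-(b+R)}(mT)^{-d}$. Comparing the two bounds,
\[
L\le2m\big(1+\ln J+(b+R)\ln2+d\ln(mT)\big)=O\big(m(K+\log(mT))\log(nT)\big).
\]
Lemma~\ref{lem:good} completes the proof.
\end{proof}

\section{The General Setting}
\subsection{Lower Bound}
The following theorem completes the proof of Theorem~\ref{thm:lower}, because $\min\{D+R,T\}\ge\frac12(D+R)$.

\begin{theorem}
Let $k=\min\{D+R,T\}\ge1$. Under the hypotheses of the second part of Theorem~\ref{thm:lower}, we have $\epsilon\ge\frac{\sqrt k}{16\pi(P+1)}$. This holds even if privacy is required only when the client is regular in both voting patterns.
\end{theorem}

The intuition is that a useful algorithm must usually follow a unanimous vote. We hide up to $k$ rounds with random votes among unanimous rounds. The recommendations in the hidden rounds must then be correlated with the votes, and privacy limits this correlation.

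\begin{proof}
We construct a random input with $P+1$ voters. Name two objects in each round $+1$ and $-1$. All other objects are disliked and receive no votes. A round is \emph{live} if fewer than $k$ code rounds precede it. A live round is a \emph{code round} with probability $q=\frac k{2T}\le\frac12$, and all other rounds are \emph{plain}.
\begin{itemize}
\item In a plain round, all voters vote for the same uniformly random sign, and the client likes only that sign.
\item In a code round $t$, draw $z_t\in(-1,1)$ with density $1/(\pi\sqrt{1-z^2})$. The votes are independent signs with mean $z_t$. The client likes both signs in the first $D$ code rounds, and only $+1$ in later code rounds.
\end{itemize}
Every voter is a peer, so the client is regular, and it remains so if one voter is removed. Let $f_t$ be the sign recommended in round $t$, or $0$ if another object is recommended. Define
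\[
\xi_{i,t}=\frac{v_{i,t}-z_t}{\sqrt{1-z_t^2}},\qquad Z_i=\sum_{t\text{ code}}f_t\,\xi_{i,t},\qquad Y_i=\sum_{t\text{ code}}|\xi_{i,t}| .
\]

\emph{Small loss forces correlation.} Condition on the whole history before a live round $t$. Let $\varphi(x)$ be the expectation of $f_t$ when the vector of votes is $x$. This function is the same for both types of round, since the type is not shown to the algorithm. Let $g(z)=\E[\varphi(x)]$ for independent signs $x_i$ with mean $z$. Differentiating the product distribution gives
\[
(1-z^2)\,g'(z)=\E\Big[\varphi(x)\sum_i(x_i-z)\Big].
\]
Therefore
\[
\E\Big[f_t\sum_i\xi_{i,t}\ \Big|\ \text{$t$ is a code round}\Big]=\frac1\pi\int_{-1}^1g'(z)\,dz=\frac{g(1)-g(-1)}\pi\ge\frac{2-4e_t}\pi,
\]
where $e_t$ is the conditional probability of a loss if round $t$ is plain.

The loss guarantee gives $(1-q)\sum_t\E[e_t\mathbf 1_{t\text{ live}}]\le T/16$. The expected number of code rounds is at most $k/2$, so by Markov's inequality each round is live with probability at least $\frac12$. It follows that
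\begin{equation}\label{eq:correlation}
\sum_i\E[Z_i]\ge\frac q\pi\Big(2\cdot\frac T2-4\cdot\frac T8\Big)=\frac k{4\pi}.
\end{equation}

\emph{Privacy limits correlation.} Let $\E'$ refer to the execution on the same input with voter $i$ removed. Condition on the types of the rounds, the $z_t$, the other voters' votes and the algorithm's coins. Then the $f_t$ are fixed, and the $\xi_{i,t}$ are independent with mean $0$ and variance $1$. Hence $\E'[Z_i]=0$, $\E'|Z_i|\le\sqrt k$ and $\E[Y_i]\le k$.

For a fixed outcome of the construction, the positive and negative parts of $Z_i$ are functions of the recommendations with values in $[0,Y_i]$. Applying privacy to each part and averaging,
\[
\E[Z_i]\le\E'[Z_i]+(e^\epsilon-1)\E'|Z_i|+2\delta\,\E[Y_i]\le2\epsilon\sqrt k+2\delta k .
\]
We sum over $i$ and compare with~\eqref{eq:correlation}. Since $2\delta(P+1)\le\frac1{8\pi}$, this gives $2\epsilon(P+1)\sqrt k\ge\frac k{8\pi}$.
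\end{proof}

\subsection{Algorithm}\label{sec:pcast}
The groups of \texttt{Forest} may be wrong about a peer $\Theta(K\log(nT))$ times, which is far more than the optimal loss when $D\gg R$. In p-CAST, clients do not follow the groups. The server uses the groups only to compress the voters' histories. Put
\begin{gather*}
\gamma=\frac\alpha{20},\qquad H=b\ln(mT)+\ln(4J),\qquad I=\lfloor\log_2n\rfloor+1,\\
B'=\Big\lceil\frac{16(H+\ln n)}{\gamma^2}\Big\rceil,\qquad M=\Big\lceil\frac{9m\ln(enT)}{\gamma^3}\Big\rceil,\qquad Q=m(M+1)(mT+1)^M .
\end{gather*}
All polls, including those of \texttt{Forest}, now use the values of $\lambda$ and $A$ given by~\eqref{eq:lambda} for
\[
B=4Jb+IB'+\Big\lceil\ln\frac1\delta\Big\rceil,\qquad N=N_1+2IQ(T+nB') .
\]

\paragraph{Compressing the histories.} Given the transcript, we can run the rules of \texttt{Forest} on any string $v\in[m]^t$, as though it were a voter's history. For a tree $\sigma$ and a round $s\le t$, let
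\[
\rho_{\sigma,s}(v)=\Big(1-\frac1T\Big)\mathbf 1[v_s=y_g]+\frac1{mT}
\]
if $v$ starts round $s$ in a group $g$ of $\sigma$ whose outcome in that round is $y_g\neq\bot$. Otherwise let $\rho_{\sigma,s}(v)=\frac1m$. Define
\[
\nu(v)=\frac1J\sum_\sigma\prod_{s\le t}\rho_{\sigma,s}(v),\qquad X_t=\{v\in[m]^t:\nu(v)\ge e^{-H}\}.
\]
Both are known once \texttt{Forest} has finished round $t$. Writing $vj$ for $v$ followed by $j$, we have $\sum_j\nu(vj)=\nu(v)$. So $\nu$ is a probability distribution on each $[m]^t$, and $vj\in X_t$ implies $v\in X_{t-1}$.

A voter is \emph{active} in round $t$ if its first $t$ votes form a string of $X_t$. An inactive voter never becomes active again.

\paragraph{The queries.} A \emph{mark} is a pair $(s,j)$ of a round and an object. For a set $F$ of marks, the number of \emph{hits} of a string $v$ is $h_F(v)=|\{(s,j)\in F:v_s=j\}|$. The \emph{queries of round $t$} are the sets
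\[
q(F,k,j)=\{v\in X_t:\ h_F(v)\le k,\ v_t=j\},
\]
where $F$ is any set of at most $M$ marks from earlier rounds, $k\in\{0,\dots,M\}$ and $j\in[m]$. There are at most $Q$ of them. Let $x(q)$ be the number of voters whose first $t$ votes form a string of $q$.

\paragraph{The server.} Each voter has a \emph{level}, initially $1$. For each level $\ell\le I$, the server keeps a public function $r_\ell:X_t\to[1,\infty)$, initially equal to $1$ on the empty string. It estimates the number of voters of level $\ell$ in $q$ by
\[
\mu_\ell(q)=\sum_{v\in q}r_\ell(v)\,\nu(v).
\]
Algorithm~\ref{alg:server} corrects these estimates until they pass all tests.

\begin{algorithm}[ht]
\caption{The server of p-CAST, round $t$.}\label{alg:server}
\begin{enumerate}
\item Run round $t$ of \texttt{Forest}. Set $r_\ell(vj)\gets r_\ell(v)$ for all $\ell\le I$ and $vj\in X_t$.
\item \emph{Scan}, in a fixed order, all pairs of a level $\ell\le I$ and a query $q$. With $S$ the set of voters of level $\ell$ in $q$:
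\begin{enumerate}
\item If $\mathtt{Above}(S,(1+\gamma)\mu_\ell(q)+3A)$ raises an alarm, set $r_\ell\gets(1+\gamma)r_\ell$ on $q$.
\item Otherwise, if $\mathtt{Below}(S,\frac{\mu_\ell(q)}{1+\gamma}-3A)$ raises an alarm, set $r_\ell\gets\frac{r_\ell+\gamma}{1+\gamma}$ on $q$.
\item If there was an alarm, give each voter in $S$ one \emph{charge}, move the voters who now have $B'$ charges at level $\ell$ to level $\ell+1$, and restart the scan.
\end{enumerate}
\item Once a scan ends without an alarm, publish for every query $q$
\[
\hat x(q)=\max\Big\{0,\ \frac1{1+\gamma}\sum_{\ell\le I}\mu_\ell(q)-4IA\Big\}.
\]
\end{enumerate}
\end{algorithm}

\paragraph{The client procedure.} Put $\Gamma=\ln\frac{en}P$ and $\kappa=\min\{\frac\gamma m,\frac\Gamma{\gamma^2R}\}$, with $\kappa=\frac\gamma m$ if $R=0$. The client keeps a set $F$ of marks, which is a random sample of its mistakes, and a threshold $\theta$. It gives a voter with $h$ hits the weight
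\[
w(h)=\min\{1,e^{-\gamma(h-\theta)}\}.
\]
The cap at $1$ ensures that a total weight close to $P$ comes from many voters, so that it can be read from private counts.

Let $c_k=w(k)-w(k+1)$ for $0\le k<M$, and $c_M=w(M)$. Then $c_k\ge0$, $\sum_kc_k\le1$, and $w(h)=\sum_kc_k\mathbf 1[h\le k]$ for $0\le h\le M$. For each object $j$ the client computes $\sum_kc_k\,\hat x(q(F,k,j))$. It lets $\tilde W_j$ be this number if it is at least $\gamma P/m$, and $0$ otherwise. Write $\tilde W=\sum_j\tilde W_j$.

\begin{algorithm}[ht]
\caption{The client procedure of p-CAST.}\label{alg:client}
Initially $F=\emptyset$ and $\theta=-\frac1\gamma\ln\frac nP$. In round $t$:
\begin{enumerate}
\item While $\tilde W<(1-5\gamma)P$ and $\theta<M$, increase $\theta$ by $1$ and recompute the $\tilde W_j$.
\item If $\tilde W\notin[(1-5\gamma)P,\,P]$, give up.
\item Recommend object $j$ with probability $p_{t,j}=\tilde W_j/\tilde W$.
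\item If $j$ is disliked, add $(t,j)$ to $F$ with probability $\kappa/p_{t,j}$. If now $|F|=M$, give up.
\end{enumerate}
The client also gives up if the server stops early. After giving up, it leaves $F$ unchanged and recommends arbitrarily.
\end{algorithm}

In Step 3 of Algorithm~\ref{alg:client}, every non-zero $p_{t,j}$ is at least $\gamma/m\ge\kappa$. So Step 4 is always well defined.

\paragraph{Loss analysis of the p-CAST algorithm.} We first show that each level passes on at most half of its voters. Let $n_\ell$ be the number of voters who have reached level $\ell$ so far.

\begin{lemma}\label{lem:charges}
As long as all polls are accurate, the number of charges at a level $\ell\le I$ and the number of alarms at that level are each at most $n_\ell B'/2$.
\end{lemma}
\begin{proof}
Since $A\ge1$, accuracy implies
\begin{equation}\label{eq:alarms}
\begin{aligned}
|S|&\ge(1+\gamma)\mu_\ell(q)+2&&\text{at an $\mathtt{Above}$ alarm,}\\
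\mu_\ell(q)&\ge(1+\gamma)|S|+2&&\text{at a $\mathtt{Below}$ alarm.}
\end{aligned}
\end{equation}
Let $a^+$ and $a^-$ count these two kinds of alarm at level $\ell$, and let $U^+$ and $U^-$ count the charges they cause. Clearly $a^+\le U^+$.

Consider the \emph{excess} $\sum_{v\in X_t}(r_\ell(v)-1)\nu(v)$. It starts at $0$. It is never negative, because both updates preserve $r_\ell\ge1$. Step 1 does not increase it. By~\eqref{eq:alarms}, an $\mathtt{Above}$ alarm increases it by $\gamma\mu_\ell(q)\le\frac\gamma{1+\gamma}|S|$. A $\mathtt{Below}$ alarm decreases it by
\[
\frac\gamma{1+\gamma}\Big(\mu_\ell(q)-\sum_{v\in q}\nu(v)\Big)\ge\frac\gamma{1+\gamma}\big((1+\gamma)|S|+1\big).
\]
Consequently
\begin{equation}\label{eq:excess}
(1+\gamma)U^-+a^-\le U^+ .
\end{equation}

Next, $r_\ell(v)\nu(v)\le n$ at all times. Indeed, this product can grow only at an $\mathtt{Above}$ alarm with $v\in q$, after which it is at most $(1+\gamma)\mu_\ell(q)\le|S|$. Hence $0\le\ln r_\ell\le H+\ln n$ on $X_t$.

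Follow the value of $\ln r_\ell$ at the current history of one voter, while that voter is active and at level $\ell$. Step 1 leaves the value unchanged, and an alarm changes it only if it charges the voter. An $\mathtt{Above}$ charge adds $\ln(1+\gamma)$, and a $\mathtt{Below}$ charge subtracts at most $\ln(1+\gamma)$. Summing over the voters,
\[
(U^+-U^-)\ln(1+\gamma)\le n_\ell(H+\ln n).
\]
By~\eqref{eq:excess}, $U^+-U^-\ge\frac\gamma{1+\gamma}U^+\ge\frac\gamma2U^+$. Also $\ln(1+\gamma)\ge\frac\gamma2$. So $U^+\le n_\ell B'/4$. Finally, \eqref{eq:excess} shows that $U^++U^-$ and $a^++a^-$ are both at most $2U^+$.
\end{proof}

\begin{lemma}\label{lem:counts}
If $\mathcal G$ holds, then the server does not stop early, every popular voter is active in every round, and every query of every round satisfies
\[
(1-2\gamma)\,x(q)-8IA\le\hat x(q)\le x(q).
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:charges} gives $n_{\ell+1}\le n_\ell/2$. So no voter reaches level $I+1$, and the scans raise at most $nB'$ alarms in total. At most $T+nB'$ scans are started, each with at most $2IQ$ polls. Together with Lemma~\ref{lem:budget}, this shows that at most $N$ polls are requested.

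For a popular voter, take the tree from Lemma~\ref{lem:forest}. The factor $\rho_{\sigma,s}$ is at least $\frac1{mT}$ in a round with a miss, and at least $1-\frac1T$ in any other round. Every prefix $v$ of the voter's history thus has
\[
\nu(v)\ge\frac1J\Big(1-\frac1T\Big)^T(mT)^{-b}\ge e^{-H}.
\]

In the last scan of a round there is no alarm. By accuracy, the number $x_\ell(q)$ of voters of level $\ell$ in $q$ satisfies
\[
\frac{\mu_\ell(q)}{1+\gamma}-4A\le x_\ell(q)\le(1+\gamma)\mu_\ell(q)+4A .
\]
Summing over $\ell$ and using $(1+\gamma)^{-2}\ge1-2\gamma$ gives both bounds on $\hat x(q)$.
\end{proof}

From now on, assume
\begin{equation}\label{eq:P}
P\ge8mIA/\gamma,
\end{equation}
which implies $P\ge24A$. Fix a client that the adversary always makes regular. At the end of the execution, choose $P$ of its peers, and let $\bar h$ be their average number of hits with respect to the final set $F$. These peers may depend on the execution. Let
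\[
Y=\sum_{(t,j)\in F}p_{t,j}.
\]
We will see that $Y/\kappa$ is an unbiased estimate of the loss before the client gives up. The next two lemmas bound $Y$.

\begin{lemma}\label{lem:potential}
If $\mathcal G$ holds, then the client can give up only because $|F|=M$, and
\[
(1-6\gamma)\,Y\le\bar h+\Gamma/\gamma .
\]
\end{lemma}
\begin{proof}
Write $h_i$ for the current number of hits of voter $i$. Let $W_j$ be the total weight of the active voters who vote for $j$ in the current round, and let $W=\sum_jW_j$. Then $W_j=\sum_kc_k\,x(q(F,k,j))$. Lemma~\ref{lem:counts} and~\eqref{eq:P} give
\begin{equation}\label{eq:W}
\tilde W_j\le W_j\qquad\text{and}\qquad\tilde W\ge(1-2\gamma)W-2\gamma P .
\end{equation}
Whenever $\tilde W<(1-5\gamma)P$, it follows that $W<\frac{1-3\gamma}{1-2\gamma}P\le e^{-\gamma}P$. This forces $\theta<M$: otherwise all weights equal $1$, and $W\ge P$ because the peers are active. So Step 1 of Algorithm~\ref{alg:client} ends with $\tilde W\ge(1-5\gamma)P$.

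Raising $\theta$ by at most $1$ multiplies $W$ by at most $e^\gamma$, so $W\le P$ throughout each increase. Initially $W\le ne^{\gamma\theta}=P$, and new marks and deactivations only reduce $W$. Thus $\tilde W\le W\le P$ always, and the client never gives up in Step 2.

Now define
\[
\Phi(z)=\begin{cases}e^{-\gamma z}/\gamma&\text{if }z\ge0,\\ 1/\gamma-z&\text{if }z<0,\end{cases}
\qquad\Psi=\theta P-\sum_{i\text{ active}}\Phi(h_i-\theta).
\]
We have $\Phi(z)\ge\max\{0,-z\}$ and $-\Phi'(h-\theta)=w(h)$. Initially
\[
\Psi\ge-\frac P\gamma\ln\frac nP-\frac P\gamma=-\frac{P\Gamma}\gamma .
\]
The potential $\Psi$ changes in three ways.
\begin{itemize}
\item When a voter becomes inactive, $\Psi$ increases.
\item When $\theta$ is raised, $\Psi$ does not decrease, since $\partial\Psi/\partial\theta=P-W\ge0$.
\item When $(t,j)$ is marked, each active voter for $j$ gains a hit. Its term $\Phi(h_i-\theta)$ drops by at least $e^{-\gamma}w(h_i)$. By~\eqref{eq:W}, $\Psi$ grows by at least
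\[
e^{-\gamma}W_j\ge e^{-\gamma}p_{t,j}\tilde W\ge(1-6\gamma)P\,p_{t,j}.
\]
\end{itemize}
At the end, keeping only the terms of the $P$ chosen peers and using $\Phi(z)\ge-z$ gives $\Psi\le P\bar h$. Hence $(1-6\gamma)PY\le P\bar h+P\Gamma/\gamma$.
\end{proof}

\begin{lemma}\label{lem:hits}
There is a positive random variable $Z$ with $\E[Z]\le n$ such that, in every execution,
\[
\bar h\le(1+\gamma)\kappa R+\frac1\gamma\ln\frac ZP .
\]
\end{lemma}
\begin{proof}
Let $d_i$ be the distance from the client to voter $i$, let $h_i$ be its final number of hits, and put
\[
Z=\sum_{i\in\mathcal U}\exp\big(\gamma(h_i-(1+\gamma)\kappa d_i)\big).
\]
Condition on everything before the client's coin tosses in round $t$. If the client likes $v_{i,t}$, then $i$ gains no hit in this round. Otherwise it gains one with probability at most $\kappa$. Since $1+\kappa(e^\gamma-1)\le e^{\gamma(1+\gamma)\kappa}$, each summand of $Z$ is the final value of a supermartingale that starts at $1$. So $\E[Z]\le n$.

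The chosen peers have $d_i\le R$. By convexity of the exponential, $Z/P\ge\exp(\gamma(\bar h-(1+\gamma)\kappa R))$.
\end{proof}

\begin{theorem}\label{thm:loss}
If~\eqref{eq:P} holds, then the worst-case expected loss of p-CAST is at most $(1+\alpha)R+O(m\Gamma/\alpha^2)$, even for an adaptive adversary.
\end{theorem}
\begin{proof}
We first bound the probability of giving up. Suppose that $\mathcal G$ holds and $Z\le nT$. Using Lemmas~\ref{lem:potential} and~\ref{lem:hits} and $\kappa R\le\Gamma/\gamma^2$, we get
\[
Y\le2\Big(\frac{2\Gamma}{\gamma^2}+\frac{\ln(nT)+\Gamma}\gamma\Big)\le\frac{8\ln(enT)}{\gamma^2}.
\]
Every mark contributes at least $\gamma/m$ to $Y$, so $|F|<M$ and the client never gives up. By Lemma~\ref{lem:good} and Markov's inequality, it therefore gives up with probability at most $2/T$. The expected loss after giving up is at most $2$.

Let $L$ be the loss incurred by recommendations made in Step 3. Given the past, the expected increase of $Y$ in such a round is
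\[
\sum_{j\text{ disliked},\ p_{t,j}>0}p_{t,j}\cdot\frac\kappa{p_{t,j}}\cdot p_{t,j},
\]
which is $\kappa$ times the probability of a loss. Hence $\E[L]=\E[Y]/\kappa$.

By Lemma~\ref{lem:hits} and Jensen's inequality, $\E[\bar h]\le(1+\gamma)\kappa R+\Gamma/\gamma$. We apply Lemma~\ref{lem:potential} on $\mathcal G$, and use $Y\le T$ outside $\mathcal G$. Since $\bar h\ge0$, this gives
\[
\E[Y]\le\frac{(1+\gamma)\kappa R+2\Gamma/\gamma}{1-6\gamma}+1\le\frac{(1+\gamma)\kappa R+3\Gamma/\gamma}{1-6\gamma}.
\]
Finally $\frac1\kappa\le\frac m\gamma+\frac{\gamma^2R}\Gamma$, so
\[
\E[L]\le\frac{(1+4\gamma)R+3m\Gamma/\gamma^2}{1-6\gamma}.
\]
The theorem follows because $\frac{1+4\gamma}{1-6\gamma}\le1+20\gamma=1+\alpha$ for $\gamma\le\frac1{20}$.
\end{proof}

\paragraph{Privacy analysis of the p-CAST algorithm.} The privacy argument uses neither the event $\mathcal G$ nor any assumption on the clients or the votes.

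\begin{theorem}\label{thm:privacy}
The p-CAST algorithm is $(\epsilon,\delta)$-private against all clients.
\end{theorem}
\begin{proof}
The trees, the distribution $\nu$, the sets $X_t$ and the functions $r_\ell$ are all determined by the transcript. So are the queries, the thresholds and the published estimates. A voter's groups, misses, charges and level are determined by the transcript and its own votes.

On every transcript, a voter participates in at most $4Jb$ alarms of \texttt{Forest}, by Lemma~\ref{lem:budget}. It participates in at most $B'$ alarms at each of the $I$ levels, and in no scan once it has left level $I$. With the cap of $N$ polls, the server is thus a $(B,N)$-polling server, and Lemma~\ref{lem:privacy} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorems~\ref{thm:loss} and~\ref{thm:privacy}, it remains to check~\eqref{eq:P}. The quantities $J$, $d$ and $I$ are $O(\Lambda)$. Hence
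\[
H=O(K\Lambda^2),\qquad B=O\Big(\frac{K\Lambda^3}{\alpha^2}\Big),\qquad\frac1\lambda=O\Big(\frac{\sqrt K\Lambda^2}{\alpha\epsilon}\Big).
\]
Since $M=O(m\Lambda/\alpha^3)$ and $K\le3T+1$, we have $\ln\frac{mN}\beta=O(m\Lambda^2/\alpha^3)$. Therefore
\[
\frac{8mIA}\gamma=O\Big(\frac{m^2\Lambda^5}{\alpha^5}\cdot\frac{\sqrt K}\epsilon\Big).
\]
As $K\le2(D+R+1)$, the hypothesis of Theorem~\ref{thm:main} implies~\eqref{eq:P} for a sufficiently large absolute constant $c$.
\end{proof}

\end{document}
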